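# Complete Criteria for Transportable Offline Reinforcement Learning under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which causal structures allow a good target policy to be learned from confounded source domains that are only assumed to cover that policy. For every multi-source selection diagram with perfect recall, which includes every contextual bandit, a polynomial-time graphical test decides between two cases. Either a pessimistic algorithm competes with every covered policy using polynomially many samples, or infinite data do not suffice even though an optimal policy is covered. A second complete criterion treats policy evaluation and prescribed policy classes, with no recall assumption. The two criteria differ from each other and from classical transportability. The price of coverage can also be far higher than in unconfounded problems. With $H$ actions and no environment shift, the worst-case dependence of the sample size on the concentrability $C$ and the accuracy $\varepsilon$ is exactly $C^H/\varepsilon^2$. With one shifted environment mechanism per source, the rate can be as slow as $N^{-1/H}$ at constant concentrability.

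## 1 Introduction

The standard guarantee in offline reinforcement learning (RL) is that a pessimistic learner competes with any policy that the data cover (Jin et al., 2021; Rashidinejad et al., 2021; Uehara and Sun, 2022). Transportability theory decides when a target effect can be assembled from confounded sources that share only some of the target's mechanisms (Bareinboim and Pearl, 2014; Lee et al., 2020).

Liao, Ren and Yang (2026) combine the two and prove suboptimality bounds for particular bandit and Markov diagrams. In their §3.3 they ask whether the approach extends to general causal structures, and propose running a transportability algorithm before pessimistic estimation. We ask when a general guarantee is possible: *for which diagrams does coverage of a good policy make a good policy learnable?*

**Key Challenges.** Three obstacles separate this question from classical identification.

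First, transport formulas assume strict positivity and use configurations that the target policy never visits. The front-door formula pairs the mediator produced by one action with every other logged action. Coverage says nothing about such pairs.

Second, coverage is relative to an unknown target. A logging policy may withhold the good action on configurations that occur in the source but never in the target. Whether this is harmful depends jointly on what the logger observes, which mechanisms shift, and where the confounders are.

Third, an optimal policy can be learnable when policy values are not. An impossibility proof must therefore change the optimizer, and each optimizer must remain covered.

**Our Contributions.**

- *A complete criterion for learning the optimal policy* (Theorem 5.1). We define a family of *decision blocks* and a test by which a source *certifies* a block. Under perfect recall, learning is possible if and only if every decision block is certified by some source.
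- *A complete criterion for evaluation and for policy classes* (Theorem 5.2). The same test is applied to a second family of blocks. The resulting bound does not depend on the sizes of the state spaces.
- *The price of coverage* (Theorem 5.3). Without environment shift, our exponent of the concentrability cannot be improved. With shift, the $N^{-1/2}$ rate fails on some learnable diagrams.

We consider nonparametric models with finite state spaces and deterministic policies. We impose no additive-noise or completeness conditions, so our negative results do not conflict with the instrumental-variable theorems of Liao et al. (2026).

### 1.1 Related Works

**Transportability.** Complete algorithms are known under strict positivity (Shpitser and Pearl, 2006; Huang and Valtorta, 2006; Lee et al., 2019, 2020; Kivva et al., 2022). We use the c-factors of Tian and Pearl (2002), and our test alternates between ancestors and districts as those algorithms do. Our counterexamples build on their parity constructions and on their use of one independent layer per dataset.

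**Positivity.** Kivva et al. (2022) show that identification algorithms can be unsound without positivity. Hwang et al. (2024) and Chen and Darwiche (2024) give sufficient conditions under weaker assumptions. Chen and Mooij (2026) describe necessary conditions as open. Bhattacharyya et al. (2021) obtain sample bounds when all configurations of certain sets of variables have probability bounded below. None of these works characterizes learning under coverage of one target policy.

**Optimal decisions and pessimism.** Dawid and Didelez (2008) give a sufficient graphical condition for identifying optimal strategies. Our backward recursion adapts the analysis of requisite observations in influence diagrams (Lauritzen and Nilsson, 2001). Rewarding a decision for recovering a hidden parity is a device from that literature (van Merwijk et al., 2022). Our learners use standard pessimism (Jin et al., 2021; Uehara and Sun, 2022), which Lu et al. (2023) apply to confounded problems with proxies.

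### 1.2 Preliminaries

**Graphs.** All graphs have vertex set $V=\{1,\dots,n\}$, with bidirected edges and with directed edges from smaller to larger vertices. We write $\mathrm{pa}(S)$ for the parents of $S$, and $\mathrm{An}(S)$ for $S$ together with its ancestors. The induced subgraph is $G[S]$. A *district* is a connected component under bidirected edges. We put $S_{<t}=\{s\in S:s<t\}$ and define $S_{\le t}$ likewise.

**Notations.** The Hellinger distance is $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. It bounds the total variation distance $\mathrm{TV}$. It does not increase under marginalization, even for unnormalized measures. A *sign* is an element of $\{-1,1\}$.

### 1.3 Roadmap

§2 sets up the problem, §3 gives the graphical criteria, §4 gives the algorithms, and §5 states the main theorems. The proofs are in Appendices A–D.

## 2 Problem Setting

### 2.1 Observational and Interventional Processes

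A *diagram* has two parts.

- A target graph $G^*$, with actions $\mathbf A=\{A_1<\dots<A_H\}$, $H\ge1$, and outcome $Y=n\notin\mathbf A$. No bidirected edge of $G^*$ touches an action. The *context* of $A_h$ is $X_h=\mathrm{pa}^*(A_h)$. Starred graph operations refer to $G^*$.
- For each source $i\in[m]$, a discrepancy set $\Delta^{(i)}\supseteq\mathbf A$ and a graph $G^{(i)}$. This graph is obtained from $G^*$ by adding directed edges into actions and bidirected edges at actions.

Thus a logging policy may use observed and hidden information that the deployed policy lacks. Throughout,
$$k=\max_i|\Delta^{(i)}|,\qquad \ell=\max_i|\Delta^{(i)}\setminus\mathbf A|.$$

A *model* $M$ has finite state spaces and independent finite latent variables $U$, whose law is common to all domains. In each domain, the vertices allowed to read a given latent are pairwise joined by bidirected edges. Its non-action readers are the same in all domains.

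In source $i$, vertex $t$ is drawn from a kernel $p_t^{(i)}$ given its parents and its latents. In the target, a non-action $t$ is drawn from $p_t^*$. We require $p_t^{(i)}=p_t^*$ for $t\notin\Delta^{(i)}$. Kernels may have zeros.

A *policy* $\pi$ sets each $A_h$ to a function of $X_h$. It induces the target law $P^\pi$ and the value $v^\pi=\mathbb E_\pi[r(Y)]$, where $r$ is a known map into $[0,1]$. The learner receives at least $N$ independent draws of $V$ from each source law $P^{(i)}$.

### 2.2 Single-Policy Coverage

The *concentrability* of $\pi$ is
$$C^\pi=\max_{i\in[m]}\ \max_{(v,u):\,P^\pi(v,u)>0}\ \frac{P^\pi(v,u)}{P^{(i)}(v,u)}.$$
This is the usual trajectory coefficient of the problem in which nothing is hidden. It bounds every observed marginal density ratio, so our negative results also hold for coefficients defined on observed variables. Remark A.3 gives two cases in which the positive results need only the observed ratio.

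## 3 Causal Identification under Coverage

### 3.1 Certifying a Block

For kernels $(p_t)$ and $S\subseteq V$, the *c-factor* is $Q[S](v)=\mathbb E_U\prod_{t\in S}p_t$. It factorizes over the districts of $S$.

For $t\in S$, let $S(t)$ be the district of $t$ within $S_{\le t}$. Define
$$q_{S,t}(v_t\mid v_{<t})=Q[S(t)]\,/\,Q[S(t)\setminus\{t\}],$$
taking the uniform law when the denominator vanishes. Then $Q[S]=\prod_{t\in S}q_{S,t}$. If $S'$ is a district of $S$, then $q_{S',t}=q_{S,t}$ for $t\in S'$.

A *block* is a set $K\subseteq V\setminus\mathbf A$ that is a district of $G^*[\mathrm{An}^*(K)]$. Every non-action district of an ancestrally closed subgraph of $G^*$ is a block.

**Definition 3.1 (Certification).** Fix a block $K$ and a source $i$. Write $G=G^{(i)}$, $\Delta=\Delta^{(i)}$ and $O=\mathrm{An}_G(K)$.

The *view* of $s\in\Delta\cap O$ is $B_s=\mathrm{An}^*(\{s\}\cup\mathrm{pa}_G(s))$. A *probe* is a district of some $G^*[B_s]$ that meets $\Delta$. For $T\subseteq O$, let
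$$R(T)=\mathrm{An}^*\Big(K\cup\bigcup_{\text{probes }E\subseteq T}\big(E\cup\mathrm{pa}_G(E)\big)\Big).$$
Set $T_0=O$, and let $T_{j+1}$ be the district of $G[R(T_j)]$ containing $K$. These sets decrease to a limit $T_\infty$. Source $i$ *certifies* $K$ if $T_\infty\cap\Delta=\emptyset$.

Every vertex of $\Delta\cap O$ lies in a probe, and every action in $O$ is a probe by itself. Informally, the values of a probe can reveal to a logger that the episode has left the target's support. They must therefore be held at target values and cannot be summed out.

The next two lemmas show that certification exactly separates recoverable blocks from unrecoverable ones.

**Lemma 3.2 (Stability).** *Suppose source $i$ certifies $K$. Let $M,M'$ be models whose observed laws in source $i$ are within Hellinger distance $\eta$. Let $q_{K,t},q'_{K,t}$ be formed from their target kernels. Then, for every $t\in K$ and every policy $\pi$ with $C^\pi<\infty$,*
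$$\mathbb E_\pi\,\mathrm{TV}(q_{K,t},q'_{K,t})\le(4n)^{k+1}\,(C^\pi)^{k/2}\,\eta^{2/(2+k\ell)}.$$
*Both $\mathbb E_\pi$ and $C^\pi$ refer to $M$. No coverage is assumed for $M'$.*

**Lemma 3.3 (Hiding).** *Suppose no source certifies $K$. Then there are models $M_\tau$, $\tau=\pm1$, on common state spaces, a policy $\pi^0$, and a constant $\kappa\ne0$ with the following properties. Each $c\in K$ has a sign coordinate $w_c$, and $z$ denotes all other observed coordinates.*

1. *The two models have the same observed law in every source.*
2. *The policy $\pi^0$ does not read $w$, and $C^{\pi^0}\le5^n$ in both models.*
3. *In the target, under $\pi^0$ or any constant policy, the law of $z$ does not depend on $\tau$. Moreover, $w$ is independent of $z$, with mass function $2^{-|K|}(1+\tau\kappa\prod_{c\in K}w_c)$.*

The proofs are in §A and §C.2, respectively.

### 3.2 Value Blocks and Decision Blocks

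The *value blocks* are the non-action districts of $G^*[\mathrm{An}^*(Y)]$.

Put $\bar X_h=X_h\cup\{A_h\}$. The diagram has *perfect recall* if $\bar X_h\subseteq X_{h+1}$ for all $h<H$. This is automatic for contextual bandits, where $H=1$.

**Definition 3.4 (Decision blocks).** Assume perfect recall and set $S_{H+1}=\{Y\}$. For $h=H,\dots,1$, call stage $h$ *active* if $A_h\in D_h:=\mathrm{An}^*(S_{h+1})$.

If $h$ is inactive, set $S_h=S_{h+1}$.

If $h$ is active, call an edge of $G^*[D_h]$ *private* if it is bidirected, or if it is directed with tail outside $\bar X_h$. Let $\Gamma_h$ consist of $S_{h+1}\setminus\bar X_h$ and all vertices connected to it by private edges, ignoring direction. Set
$$S_h=X_h\cap\big(S_{h+1}\cup\Gamma_h\cup\mathrm{pa}^*(\Gamma_h)\big).$$
The *decision blocks* are the districts of $G^*[\Gamma_h]$ over all active $h$.

By backward induction, $\mathrm{An}^*(S_h)$ contains none of $A_h,\dots,A_H$. So at an active stage, all actions of $D_h$ and their parents lie in $\bar X_h$. Hence $\Gamma_h$ contains no action, and its districts are indeed blocks. Both block families and the certification test can be computed by polynomially many graph searches.

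**Lemma 3.5 (Reduced process).** *The law of $S_1$ does not depend on the policy. For each active $h$, the target c-factor of $\Gamma_h$ determines a kernel $\mathcal P_h(s_{h+1}\mid s_h,a_h)$. Under every policy, this kernel is the conditional law of $S_{h+1}$ given $\bar X_h$.*

The proof is in §B.1.

**Example 1 (Complementary sources).** In the unconfounded bandits of Liao et al. (2026, §2.2.1), the decision blocks are the reward and the side observation. Each is certified by the source that shares its mechanism. The context is a value block only.

**Example 2 (Identifiable but not learnable).** Take $\Delta=\{A\}$ and an empty context. For the front-door graph $A\to W\to Y$, $A\leftrightarrow Y$, the block $\{Y\}$ has $T_\infty=\{A,Y\}$. For the napkin graph $W\to Z\to A\to Y$, $A\leftrightarrow W\leftrightarrow Y$, it has $T_\infty=\{W,A,Y\}$. Both effects are identifiable under strict positivity, and both fail the test.

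**Example 3 (What the logger sees).** Let $G^*$ have edges $Z\leftrightarrow W\leftrightarrow Y$ and $Z\to Y\leftarrow A$, and let $\Delta=\{A,Z\}$. If the logger reads only $W$, then $\{Y\}$ is certified. If it reads both $W$ and $Z$, then $\{W,Z\}$ is a probe and certification fails. If $Z$ were an action rather than a shifted mechanism, both versions would pass.

**Example 4 (Policies without values).** Let $G^*$ have edges $A_1\to W\to Y\leftarrow A_2$ and $W\leftrightarrow W'$, with $X_2=\{A_1,W,W'\}$. The source adds $A_1\leftrightarrow W'$ and has $\Delta=\mathbf A$. The decision blocks $\{Y\}$ and $\{W\}$ are certified, but the value block $\{W,W'\}$ is not.

## 4 Algorithms

### 4.1 Confidence Set

Let $\mathcal M$ be a finite class of models on common observed state spaces, containing the true model $M$. Let $L_i$ be the observed-data log-likelihood in source $i$. Put $\iota=\log(2m|\mathcal M|/\delta)$ and
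$$\mathrm{CI}=\Big\{M'\in\mathcal M:\ L_i(M')\ge\max_{M''\in\mathcal M}L_i(M'')-\iota\ \text{ for all }i\Big\}.$$
If this set is empty, the algorithms return an arbitrary policy.

### 4.2 Pessimistic Policy Learning

**Algorithm 1 (All policies, perfect recall).** Set $\hat V_{H+1}=r$ and proceed backward. At an inactive stage, play a fixed action and set $\hat V_h=\hat V_{h+1}$. At an active stage, set
$$\hat Q_h(s,a)=\min_{M'\in\mathrm{CI}}\big(\mathcal P_h^{M'}\hat V_{h+1}\big)(s,a),\qquad \hat V_h(s)=\max_a\hat Q_h(s,a),$$
and let $\hat\pi$ choose a maximizing action.

**Algorithm 2 (Prescribed class $\Pi$).** Return $\hat\pi\in\arg\max_{\pi\in\Pi}\min_{M'\in\mathrm{CI}}v^\pi(M')$.

Neither algorithm needs to know the concentrability.

## 5 Theoretical Results

### 5.1 Complete Criteria

Write
$$\omega(C)=(4n)^{k+1}\,C^{k/2}\,(3\iota/N)^{1/(2+k\ell)}.$$
Let $B$ be the smaller of $|\mathcal M|$ and the largest number of values of a pair $(S_h,A_h)$.

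**Theorem 5.1 (Learning the optimal policy).** *Consider any diagram with perfect recall.*

1. *Suppose every decision block is certified by some source. Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$v^\pi-v^{\hat\pi}\le2HnB\,\omega(C^\pi)\quad\text{for all policies }\pi.$$
2. *Otherwise, there are constants $C<\infty$ and $\varepsilon>0$, and two models with identical observed source laws, each having an optimal policy of concentrability at most $C$. Every learner has expected suboptimality at least $\varepsilon$ in one of them, even if it knows the source laws exactly.*

**Theorem 5.2 (Evaluation and policy classes).** *Consider any diagram in which $\mathrm{An}^*(Y)$ contains an action.*

1. *Suppose every value block is certified by some source. Then, with probability at least $1-\delta$, we have $|v^\pi(M')-v^\pi(M)|\le n\,\omega(C^\pi)$ for all $\pi$ and all $M'\in\mathrm{CI}$. On the same event, Algorithm 2 satisfies*
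$$v^\pi-v^{\hat\pi}\le n\,\omega(C^\pi)\quad\text{for all }\pi\in\Pi.$$
2. *Otherwise, there are two models with identical observed source laws, and two policies with finite concentrability in both, that the models rank strictly in opposite orders.*

The first parts are proved in §B.2, and the second parts in §C.3–C.4.

### 5.2 The Price of Coverage

**Theorem 5.3 (Lower bounds on learnable diagrams).** *For every $H\ge2$ there are two diagrams with $H$ actions and perfect recall, each satisfying both criteria, with the following properties.*

1. *The first has $k=H$ and $\ell=0$. For every $C\ge2$ and $N$, there are two models, each having an optimal policy of concentrability at most $C$, such that in one of them every learner has expected suboptimality at least*
$$\tfrac13\,6^{-H}\min\Big\{1,\sqrt{(C/2)^H/N}\Big\}.$$
2. *The second has $k=H+1$ and $\ell=1$. For every $N$, the same holds with concentrability at most $4$ and lower bound $\frac13\,6^{-H}N^{-1/H}$.*

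*Here each source supplies exactly $N$ episodes.*

The proof is in §D. Part 1 matches the upper bound $\sqrt{C^H/N}$ in both $C$ and $N$. In part 2 the upper bound has order $N^{-1/(H+3)}$, so the reciprocal of the rate exponent is determined to within $3$.

## 6 Conclusion

The diagram alone decides whether single-policy coverage guarantees learnability from confounded, heterogeneous sources. One certification test answers the question both for optimal policies and for policy values, and only the family of blocks changes.

Three questions remain open: the exact rate for each individual diagram, the general criterion when only the observed density ratio is bounded, and the criterion for the optimal policy without perfect recall. The graphical tests run in polynomial time, but we make no such claim for the learners.

## References

- Bareinboim, E. and Pearl, J. (2014). Transportability from multiple environments with limited experiments: Completeness results. *NeurIPS*.
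- Bhattacharyya, A., Gayen, S., Kandasamy, S., Raval, V. and Vinodchandran, N. V. (2021). Efficient inference of interventional distributions. arXiv:2107.11712.
- Chen, L. and Mooij, J. M. (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.
- Chen, Y. and Darwiche, A. (2024). Constrained identifiability of causal effects. arXiv:2412.02869.
- Dawid, A. P. and Didelez, V. (2008). Identifying optimal sequential decisions. *UAI*.
- Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.
- Hwang, I., Choe, Y., Kwon, Y. and Lee, S. (2024). On positivity condition for causal inference. *ICML*.
- Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Kivva, Y., Mokhtarian, E., Etesami, J. and Kiyavash, N. (2022). Revisiting the general identifiability problem. *UAI*.
- Lauritzen, S. L. and Nilsson, D. (2001). Representing and solving decision problems with limited information. *Management Science* 47.
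- Lee, S., Correa, J. D. and Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. *UAI*.
- Lee, S., Correa, J. D. and Bareinboim, E. (2020). General transportability: Synthesizing observations and experiments from heterogeneous domains. *AAAI*.
- Liao, J., Ren, H. and Yang, Z. (2026). Transportable offline reinforcement learning in presence of unmeasured confounding. arXiv:2610.38253.
- Lu, M., Min, Y., Wang, Z. and Yang, Z. (2023). Pessimism in the face of confounders: Provably efficient offline reinforcement learning in partially observable Markov decision processes. *ICLR*.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.
- Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
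- Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
- Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- van Merwijk, C., Carey, R. and Everitt, T. (2022). A complete criterion for value of information in soluble influence diagrams. *AAAI*.

## A Proof of Lemma 3.2

We use the notation of Definition 3.1. All laws are restricted to $O$, which is ancestrally closed in both $G$ and $G^*$.

### A.1 Two Auxiliary Lemmas

**Lemma A.1.** *The sets $T_j$ decrease. Each probe is either contained in $T_j$, or is disjoint from $T_j$ and joined to it by no bidirected edge of $G$. If the source certifies $K$, then $T_{k+1}=K$.*

*Proof.* We have $T_1\subseteq T_0$, and the update is monotone, so the sets decrease.

A probe inside $T_j$ is a bidirected-connected subset of $R(T_j)$. It therefore lies in a single district of $G[R(T_j)]$. The second claim follows by induction.

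Consequently, $T_j\cap\Delta$ determines which probes lie in $T_j$, and hence determines $T_{j+1}$. If a step removes no vertex of $\Delta$, the sequence is constant after that step. Certification thus forces $T_k\cap\Delta=\emptyset$, so $R(T_k)=\mathrm{An}^*(K)$. The set $T_{k+1}$ contains no action, so it is bidirected-connected in $G^*[\mathrm{An}^*(K)]$. Since $K$ is a block, $T_{k+1}=K$. ∎

**Lemma A.2.** *Let $\mu=\prod_tf_t$ and $\nu=\prod_tg_t$, where $f_t,g_t$ are kernels for $v_t$ given $v_{<t}$. Let $\mathcal E_t$ be events that decrease in $t$, with $\mathcal E_t$ determined by $v_{<t}$. Put*
$$d_t=\big\|\mathbf 1_{\mathcal E_t}(\sqrt{\mu_{\le t}}-\sqrt{\nu_{\le t}})\big\|_2,\qquad e_t=\big(\mathbb E_\mu[\mathbf 1_{\mathcal E_t}\mathrm{Hel}^2(f_t,g_t)]\big)^{1/2}.$$
*Then $d_t\le\sum_{s\le t}e_s$ and $e_t\le2d_t$.*

*Proof.* Interpolate through the laws $f_1\cdots f_s\,g_{s+1}\cdots g_t$. Since $\mathcal E_t\subseteq\mathcal E_s$, the $s$-th increment has restricted norm at most $e_s$. This proves the first bound.

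For the second, the triangle inequality gives $e_t\le d_t+\|\mathbf 1_{\mathcal E_t}(\sqrt{\mu_{<t}}-\sqrt{\nu_{<t}})\|_2$. The last term is at most $d_t$ by marginalization. ∎

### A.2 Transferring the Error

Let $p_t,p'_t$ be the source-$i$ kernels of $M,M'$, and form $Q,q$ and $Q',q'$ from them. Since $K\cap\Delta=\emptyset$, on $K$ these agree with the target quantities. Write $C=C^\pi$, and let $p^*_A$ be the point mass chosen by $\pi$.

**Step 1: Truncating the target.** Fix $\theta\in(0,1/2]$. For each non-action $s\in\Delta\cap O$, let $\tilde p_s$ be $p_s^*\mathbf 1\{p_s^*\ge\theta p_s\}$, renormalized. The deleted mass is at most $\theta$. At all other vertices put $\tilde p_t=p_t^*$.

These kernels follow $G^*$. Write $\tilde P$ for their law and $\tilde Q$ for their c-factors. By coupling,
$$\mathrm{TV}(\tilde P,P^\pi)\le\ell\theta.\tag{A.1}$$

The support of $\tilde P$ lies in that of $P^\pi$, so on it the ratios $p^*_s/p_s$, $s\in\Delta\cap O$, have product at most $C$. Each ratio is at least $1$ for an action and at least $\theta$ otherwise. Hence, with $\Lambda=2C\theta^{-\ell}$,
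$$\tilde p_s\le\Lambda\,p_s\quad\text{at every }(v,u)\text{ with }\tilde P(v,u)>0.\tag{A.2}$$

**Step 2: Hybrid laws.** Let $\mu_j$ be the law of $(V_O,U)$ that uses $p_t$ on $T_j$ and $\tilde p_t$ elsewhere. Then $\mu_0$ is the source law and $\mu_{k+1}=\tilde P$. Define
$$\mathcal E_{j,t}=\big\{\tilde Q[E_{<t}]>0\text{ for every probe }E\subseteq T_j\big\},$$
$$a_j=\max_{t\in T_j}\Big(\mathbb E_{\mu_j}\big[\mathbf 1_{\mathcal E_{j,t}}\mathrm{Hel}^2(q_{T_j,t},q'_{T_j,t})\big]\Big)^{1/2}.$$
The events decrease in $t$. Lemma A.2 gives $a_0\le2\eta$. Steps 3 and 4 prove that
$$a_{j+1}\le2n\,\Lambda^{k_j/2}a_j,\qquad k_j=|\Delta\cap(T_j\setminus T_{j+1})|.\tag{A.3}$$

**Step 3: Marginalizing.** Put $R_{-1}=O$ and $R_j=R(T_j)$, so that $R_j\subseteq R_{j-1}$. Both sets are closed under the parent relation of $\mu_j$. Indeed, they are ancestrally closed in $G^*$, and every action in $T_j$ is a probe whose $G$-parents lie in $R_j$.

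No bidirected edge joins $T_j$ to $R_{j-1}\setminus T_j$. Thus, for $S\in\{R_{j-1},R_j\}$,
$$\mu_j(v_S)=Q[S\cap T_j]\,\tilde Q[S\setminus T_j].$$
Let $\nu_j$ use the kernels and latents of $M'$ on $T_j$, and use $\tilde p$ with independent latents from $M$ elsewhere. It satisfies the same two identities with $Q'$ in place of $Q$.

Fix $t\in T_{j+1}$. By Lemma A.2, the distance between $\mu_j$ and $\nu_j$ on $(R_{j-1})_{\le t}$, restricted to $\mathcal E_{j,t}$, is at most $na_j$. That event depends only on $(R_j)_{<t}$, so the bound survives marginalization to $(R_j)_{\le t}$.

On $R_j$ the two laws have kernels $q_{T_{j+1},t}$ and $q'_{T_{j+1},t}$ at $t$, because $T_{j+1}$ is a district of $G[R_j]$. A second use of Lemma A.2 gives
$$\Big(\mathbb E_{\mu_j}\big[\mathbf 1_{\mathcal E_{j,t}}\mathrm{Hel}^2(q_{T_{j+1},t},q'_{T_{j+1},t})\big]\Big)^{1/2}\le2na_j.\tag{A.4}$$

**Step 4: Changing measure.** We claim that
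$$\mathbf 1_{\mathcal E_{j+1,t}}\,\mu_{j+1}(v_{<t},u)\le\Lambda^{k_j}\,\mathbf 1_{\mathcal E_{j,t}}\,\mu_j(v_{<t},u).\tag{A.5}$$
Suppose the left side is positive. A probe $E$ not contained in $T_{j+1}$ is disjoint from it, so $\mu_{j+1}$ uses $\tilde p$ on $E$. Then $u$ witnesses $\tilde Q[E_{<t}]>0$. Hence $\mathcal E_{j,t}$ holds.

It remains to show that $\tilde p_s\le\Lambda p_s$ at $(v_{<t},u)$ for each $s\in\Delta\cap(T_j\setminus T_{j+1})$ with $s<t$. The view $B_s$ precedes $t$. Consider a district $E$ of $G^*[B_s]$.

- If $E$ is a probe inside $T_{j+1}$, then $\tilde Q[E]>0$ by $\mathcal E_{j+1,t}$. Reset the latents that $E$ reads under $\tilde p$ to values of positive probability at which $\prod_{e\in E}\tilde p_e>0$.
- Otherwise, $E$ misses $\Delta$ or misses $T_{j+1}$. Then $\mu_{j+1}$ uses $\tilde p$ on $E$, and this product is already positive.

Different districts read disjoint latents under $\tilde p$. The resets therefore yield one vector $\bar u$ with $\tilde P(v_{B_s},\bar u)>0$.

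The vertex $s$ lies in a probe not contained in $T_{j+1}$. By Lemma A.1 it has no bidirected edge to $T_{j+1}$, so none of the latents it reads in the source was reset. Extend $(v_{B_s},\bar u)$ to a point in the support of $\tilde P$. This point agrees with $(v_{<t},u)$ on every argument of $p_s$ and $\tilde p_s$, so (A.2) gives the required inequality. This proves (A.5), and with (A.4) it proves (A.3).

**Step 5: Conclusion.** We have $\sum_jk_j\le k$. The set $T_{k+1}=K$ contains no probe, so $\mathcal E_{k+1,t}$ always holds. By (A.1) and (A.3),
$$\mathbb E_\pi\mathrm{TV}(q_{K,t},q'_{K,t})\le\ell\theta+2(2n)^{k+1}(2C\theta^{-\ell})^{k/2}\eta.$$
Take $\theta=\eta^{2/(2+k\ell)}$ and use $\ell+2^{1+k/2}(2n)^{k+1}\le(4n)^{k+1}$. If this $\theta$ exceeds $1/2$, the lemma is trivial. If $\eta=0$, let $\theta\downarrow0$. ∎

**Remark A.3.** Let $C_{\rm obs}=\max_vP^\pi(v)/P^{(i)}(v)$. It can replace $C^\pi$ in two cases, neither of which needs truncation.

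- Suppose $\Delta=\mathbf A$. On prefixes whose actions follow $\pi$, we have $P^{(i)}\le\mu_j\le\mu_{j+1}\le P^\pi\le C_{\rm obs}P^{(i)}$. This replaces Step 4.
- Suppose $T_1\cap\Delta=\emptyset$, as in Example 1. Since $R(O)=O$, the set $T_1$ is a district of $G[O]$, and $\mu_1=P^\pi$. Hence $a_1\le2\sqrt{C_{\rm obs}}\,\eta$. As $T_2=K$ and $k_1=0$, the bound in Lemma 3.2 improves to $4n\sqrt{C_{\rm obs}}\,\eta$, which gives the usual rate.

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 3.5

The set $\mathrm{An}^*(S_1)$ contains no action, which proves the first claim.

For active $h$, the set $\Gamma_h$ is a union of districts of $G^*[D_h]$. It also contains every child in $D_h$ of a vertex of $\Gamma_h\setminus X_h$. Writing $Q^*$ for target c-factors, we get
$$P^\pi(v_{D_h})=Q^*[\Gamma_h](v)\,F^\pi(v),\tag{B.1}$$
where $F^\pi$ does not involve $\Gamma_h\setminus X_h$.

The remaining arguments of $Q^*[\Gamma_h]$ lie in $S_h\cup\{A_h\}$. So, given $\bar X_h$, the law of $\Gamma_h\setminus X_h$ is the normalization of $Q^*[\Gamma_h]$. Since $S_{h+1}\subseteq(\Gamma_h\setminus X_h)\cup S_h\cup\{A_h\}$, this defines $\mathcal P_h$. Where the normalizer vanishes, use any fixed law. ∎

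### B.2 Proofs of Theorems 5.1(1) and 5.2(1)

**The confidence set.** For $M'\in\mathcal M$, let $\lambda=L_i(M')-L_i(M)$, and let $\eta$ be the Hellinger distance between the observed laws in source $i$. Then $\mathbb Ee^\lambda\le1$ and $\mathbb Ee^{\lambda/2}\le e^{-N\eta^2/2}$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\lambda\le\iota$ and $\lambda/2\le\iota-N\eta^2/2$ for all $i$ and $M'$. On this event $M\in\mathrm{CI}$, and every $M'\in\mathrm{CI}$ has $\eta^2\le3\iota/N$ in every source. Lemma 3.2 then gives
$$\mathbb E_\pi\mathrm{TV}(q_{K,t},q'_{K,t})\le\omega(C^\pi)\tag{B.2}$$
for all certified $K$, all $t\in K$, all $\pi$ and all $M'\in\mathrm{CI}$.

We also use the coupling bound $\mathrm{TV}(\mu,\nu)\le\sum_t\mathbb E_\mu\mathrm{TV}(f_t,g_t)$ for laws as in Lemma A.2.

**Theorem 5.2(1).** The law of $\mathrm{An}^*(Y)$ is the product of the policy kernels and the kernels $q_{K,t}$ of the value blocks. Coupling and (B.2) give the evaluation bound. Since $M\in\mathrm{CI}$, for every $\pi\in\Pi$,
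$$v^{\hat\pi}(M)\ge\min_{M'\in\mathrm{CI}}v^{\hat\pi}(M')\ge\min_{M'\in\mathrm{CI}}v^\pi(M')\ge v^\pi(M)-n\,\omega(C^\pi).$$

**Theorem 5.1(1).** In (B.1), replace $Q^*[\Gamma_h]$ by its counterpart in $M'\in\mathrm{CI}$. By coupling and (B.2), the law moves by at most $n\omega(C^\pi)$ in total variation. Under the new law, the conditional kernel of $S_{h+1}$ given $\bar X_h$ is $\mathcal P_h^{M'}$.

The expected distance between conditional laws is at most twice the distance between joint laws. Hence $\mathbb E_\pi\mathrm{TV}(\mathcal P_h^M,\mathcal P_h^{M'})\le2n\omega(C^\pi)$. Summing either over models or over values of $(S_h,A_h)$ gives
$$\mathbb E_\pi\max_{M'\in\mathrm{CI}}\mathrm{TV}(\mathcal P_h^M,\mathcal P_h^{M'})\le2nB\,\omega(C^\pi).\tag{B.3}$$

By Lemma 3.5 and telescoping, every policy satisfies
$$v^\pi-\mathbb E\hat V_1(S_1)=\sum_{h\text{ active}}\mathbb E_\pi\big[(\mathcal P^M_h\hat V_{h+1})(S_h,A_h)-\hat V_h(S_h)\big].$$
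For $\hat\pi$, each term is nonnegative because $M\in\mathrm{CI}$. For any $\pi$, each term is at most the right side of (B.3), because $\hat V_h\ge\hat Q_h$ and $0\le\hat V_{h+1}\le1$. Subtracting the two identities proves the claim. ∎

## C Proofs of the Impossibility Results

In this appendix variables are tuples. A vertex *emits* a value by including it as a coordinate. A value is *forwarded* along a directed path by copying it into new coordinates.

### C.1 A Parity Gadget

**Lemma C.1.** *Let each vertex $t$ of a tree with $d$ vertices hold an input $x_t$ from a finite set, and let $\psi$ be a real function of the inputs. Suppose the two ends of each edge share fresh randomness. Then the vertices can emit signs, each using only its own input and the randomness available to it, whose joint law given the inputs is*
$$2^{-d}\Big(1+\beta\,\psi(x)\prod_tw_t\Big).$$
*The constant $\beta>0$ is the same for $\psi$ and $-\psi$.*

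*Proof.* Each edge carries a uniform sign and a uniform guess of the whole input vector. A chosen root draws one further guess. Vertex $t$ *accepts* if all its guesses coincide and have $t$-component $x_t$.

If it accepts, it emits a sign whose mean is the product of its edge signs. Otherwise it emits a uniform sign. The root also multiplies its mean by $\psi(\text{guess})/\max(1,\|\psi\|_\infty)$.

The product of $w_t$ over a nonempty proper subset has mean zero, since some edge sign appears exactly once. In the full product, the edge signs cancel. All vertices accept exactly when all $d$ guesses equal $x$, and the probability of this does not depend on $x$. These moments determine the stated law. ∎

### C.2 Proof of Lemma 3.3

Let $I$ be the set of sources with $K\cap\Delta^{(i)}=\emptyset$. For each $i\in I$ we build an independent *layer* of coordinates and latents, specified in source $i$ and in the target under $\pi^0$. In all other sources, the layer runs as it does in the target under $\pi^0$.

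**Step 1: One layer.** Fix $i\in I$ and let $T=T_\infty$. This set is bidirected-connected in $G$, meets $\Delta$, and satisfies $T\subseteq R(T)$.

Put independent uniform latent signs on the edges of a spanning tree of $T$. Let the *coin* $x_t$ be the product of the signs at $t$. Then $\prod_{t\in T}x_t=1$, and any $|T|-1$ coins are independent and uniform.

Each $t\in T\setminus K$ sends a sign $\sigma_t$ to one later vertex of $T$. Let $y_t$ be $x_t$ times the signs that $t$ receives. There are three types of sender.

*Type 1: $t\in\Delta$.* In the source, $t$ emits $\sigma_t=y_t$ with probability $2/3$, and $-y_t$ otherwise. In the target it emits $1$.

*Type 2: $t\notin\Delta$ lies in a probe $E$.* Let $E$ be a district of $G^*[B_s]$. Choose a bidirected path $t=t_0,\dots,t_j$ in $E$ with $t_j\in\Delta$. It contains no action. Put independent uniform latents $\rho_1,\dots,\rho_j\in\mathbb Z_4$ on its edges. The vertices of the path emit, in order, the shares
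$$\tfrac{1-y_t}2+\rho_1,\quad \rho_2-\rho_1,\quad\dots,\quad\rho_j-\rho_{j-1},\quad \xi-\rho_j .$$
The private noise $\xi$ of $t_j$ is $0$ in the target. In the source it equals $0,1,2,3$ with probabilities $2/9,4/9,2/9,1/9$.

Shares not already at $s$ are forwarded along $G^*$-paths to $G$-parents of $s$. Vertex $s$ emits $\sigma_t=1$ if the shares sum to $0$ or $1$, and $\sigma_t=-1$ otherwise. In the target the sum is always $0$ or $1$.

*Type 3: all other $t$.* Since $t\in R(T)$, there is a directed path from $t$ to another vertex of $T$ that lies in $G^*$, except possibly for a last edge into an action. Vertex $t$ emits $\sigma_t=y_t$ and sends it along this path.

Signs of types 1 and 2 are sent to $K$ along $G$-paths, which exist because $O=\mathrm{An}_G(K)$. An action that computes or forwards such a sign in the source emits $1$ under $\pi^0$. On the $G^*$-paths used for shares and type 3 signs, actions copy both in the source and under $\pi^0$.

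All these rules respect the graphs, and the source differs from the target only on $\Delta$.

**Step 2: Properties of the layer.** Put $Z=\prod_{c\in K}y_c$.

In the source, every sign is received exactly once, so $Z=\prod_{t\in T\setminus K}y_t\sigma_t$. Vertices outside $K$ receive only type 3 signs. Hence $(y_t)_{t\in T\setminus K}$ is a triangular bijection of the corresponding coins, and is uniform.

Each $y_t$ is observed through its own independent channel. For type 2, the shares are uniform given their sum. For sums $0,1,2,3$, the posterior means of $y_t$ are
$$\tfrac{2-1}{2+1},\qquad\tfrac{4-2}{4+2},\qquad\tfrac{2-4}{2+4},\qquad\tfrac{1-2}{1+2}.$$
So the posterior mean of $y_t$ is $\sigma_t/3$ for types 1 and 2, and $\sigma_t$ for type 3. Therefore
$$\mathbb E^{(i)}[Z\mid z]=\gamma_i:=3^{-\#\{\text{senders of type 1 or 2}\}}.\tag{C.1}$$

In the target, under $\pi^0$ or a constant policy, no emitted coordinate of the layer uses a coin of $K\cup(T\cap\Delta)$. The set $T\cap\Delta$ is nonempty and disjoint from $K$. So $\prod_{c\in K}x_c$ is uniform and independent of $z$. The signs received by $K$ are functions of $z$, and hence
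$$\mathbb E^*[Z\mid z]=0.\tag{C.2}$$

On the target support under $\pi^0$, all signs of types 1 and 2 equal $1$. The target-to-source likelihood ratio of the layer, latents included, thus has a factor at most $3$ per type 1 sender and $9/2$ per type 2 sender. All other factors equal $1$, so the ratio is at most $5^n$.

**Step 3: Combining the layers.** Write $Z^i$ and $y^i_c$ for the quantities in layer $i$. Apply Lemma C.1 to a bidirected spanning tree of $K$, with inputs $(y_c^i)_{i\in I}$ and
$$\psi=\tau\prod_{i\in I}(Z^i-\gamma_i).$$
This defines $w$ in $M_\tau$, with one exception. In each source $i\notin I$, one vertex of $K\cap\Delta^{(i)}$ emits an independent uniform sign instead.

In a source $i\in I$, independence of the layers and (C.1) give $\mathbb E[\psi\mid z]=0$. So $w$ is uniform and independent of $z$. The same holds for $i\notin I$, because proper subsets of the gadget's signs are uniform. This proves part 1.

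The replaced sign costs a likelihood ratio of at most $2$, so Step 2 proves part 2. Part 3 follows from (C.2), with $\kappa=\beta\prod_{i\in I}(-\gamma_i)$. ∎

### C.3 Proof of Theorem 5.2(2)

We *extend* the models of Lemma 3.3 by adding coordinates in two ways.

- A new coordinate of a non-action is generated by the same rule in all domains and both models. It uses fresh randomness, possibly shared along bidirected edges of $G^*$, and observed coordinates of that vertex and its parents.
- A new coordinate of an action is uniform and independent in every source.

Extensions keep the observed source laws equal. Any policy that follows $\pi^0$ on the original coordinates has finite concentrability in both models.

Take an uncertified value block $K$. Let an action in $\mathrm{An}^*(Y)$ emit a new sign $b$. Forward $b$ and all $w_c$ to $Y$ along $G^*$-paths, and let the reward be $(1+b\prod_cw_c)/2$.

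Let $\pi^b$ follow $\pi^0$, choose $b$, and copy on these paths. Then $v^{\pi^b}(M_\tau)=(1+b\tau\kappa)/2$, so the two models rank the two policies oppositely. ∎

### C.4 Proof of Theorem 5.1(2)

Let $K\subseteq\Gamma_g$ be an uncertified decision block at an active stage $g$. Start from the models of Lemma 3.3, and put $\psi_g=\prod_{c\in K}w_c$.

**Step 1: Hiding the parity from $A_g$.** If $K\not\subseteq X_g$, some $w_c$ is already missing from the context.

Suppose instead that $K\subseteq X_g$. The set $K$ is a district of $G^*[D_g]$ that is connected to $S_{g+1}\setminus\bar X_g$ by private edges. So there is an edge $t\to c$ with $t\in\Gamma_g\setminus X_g$ and $c\in K$. Let $t$ emit a fresh uniform sign $\epsilon$, and let $c$ emit $\epsilon w_c$ in place of $w_c$. This is an extension followed by a one-to-one recoding, so parts 1 and 2 of the lemma persist.

In both cases, $\psi_g$ is a function of the coordinates of $\Gamma_g$. Under any constant policy, the coordinates of $X_g$ built so far have a law that does not depend on $\tau$. Given these coordinates, $\psi_g$ has mean $\tau\kappa$.

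**Step 2: One gadget per stage.** Treat the active stages $h\ge g$ in increasing order. Suppose $\psi_h$ is a function of the existing coordinates of $\Gamma_h\cup S_h$.

Add a virtual vertex $\circ$ with parents $S_{h+1}$. By Definition 3.4, the set $\Gamma_h\cup\{\circ\}$ has a spanning tree made of bidirected edges and directed edges with tails outside $\bar X_h$. On a bidirected edge, shared randomness is a new latent. On a directed edge, it is a new coordinate of the tail, which $A_h$ cannot see.

Every argument of $\psi_h$ belongs to a tree vertex or to a parent of one. We can therefore apply Lemma C.1 to $\psi_h$. Call its constant $\beta_h$.

Forward the new sign of each $t\in\Gamma_h$ along a $G^*$-path toward $\circ$, stopping at the first vertex of $X_h$ if there is one. No action is crossed, since the parents of all actions in $D_h$ lie in $X_h$. Let $\zeta_h$ be the product of the stopped signs, which is a function of $X_h$.

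Let $A_h$ emit a new sign $b_h$, and forward it to $\circ$. This path meets neither $X_h$ nor another action.

Multiply the sign of $\circ$ by $b_h$ and by all other signs that reach $\circ$. Let $\varphi_h$ be the average of this product over the private randomness of $\circ$. It is a $[-1,1]$-valued function of the coordinates of $S_{h+1}$.

If there is a next active stage $h'$, then $S_{h'}=S_{h+1}$, and we set $\psi_{h'}=(1+\varphi_h)/2$. Otherwise $S_{h+1}=\{Y\}$, and we set $r=(1+\varphi_h)/2$.

**Step 3: Conditional payoffs.** We claim that under every policy
$$\mathbb E[\varphi_g\mid\bar X_g]=\beta_g\,\tau\kappa\,b_g\zeta_g,\qquad \mathbb E[\varphi_h\mid\bar X_h]=\beta_h\,\psi_h\,b_h\zeta_h\quad(h>g).\tag{C.3}$$
By perfect recall, the policy kernels in $D_h$ are functions of $\bar X_h$, so they cancel upon conditioning. We may therefore assume a constant policy.

The signs emitted by the real vertices of any gadget are uniform and independent of all coordinates built before it. A gadget at stage $h$ or later adds only copies of such signs to $X_h$. Later gadgets can thus be dropped from the conditioning.

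By Lemma C.1, given the earlier coordinates and the stopped signs of gadget $h$, the product of its remaining signs has mean $\beta_h\psi_h\zeta_h$. For $h>g$, the function $\psi_h$ is determined by $S_h\subseteq X_h$. For $h=g$, its conditional mean is $\tau\kappa$ by Step 1. This proves (C.3).

The same independence, with Step 1, shows that the law of $\bar X_g$ does not depend on $\tau$ under constant policies. The probability of $\bar x_g$ under any policy is either zero or its probability under the matching constant policy. So the conclusion holds for every policy.

**Step 4: Optimal policies.** For $h>g$ we have $\psi_h\ge0$. Hence $\mathbb E\varphi_h\le\beta_h\mathbb E\psi_h$, with equality when $b_h=\zeta_h$. Chaining these bounds gives constants $\alpha$ and $\beta>0$, independent of $\tau$, such that
$$v^\pi(M_\tau)\le\alpha+\beta\,\tau\kappa\,\mathbb E_\pi[b_g\zeta_g]\qquad\text{for every policy }\pi.$$

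Consider the policy that follows $\pi^0$ on the original coordinates, plays $b_g=\tau\,\mathrm{sgn}(\kappa)\zeta_g$, and plays $b_h=\zeta_h$ later. It attains $\alpha+\beta|\kappa|$. It is therefore optimal in $M_\tau$, and it has finite concentrability.

Since $\mathbb E_\pi[b_g\zeta_g]$ does not depend on $\tau$, the suboptimalities of any policy in the two models sum to at least $2\beta|\kappa|$. A learner's output has the same law in both models. The theorem follows with $\varepsilon=\beta|\kappa|$. ∎

## D Proof of Theorem 5.3

### D.1 The Exponent of the Concentrability

**Diagram.** The vertices are $A_1,W_1,A_2,\dots,W_{H-1},A_H,Y$. The target graph has edges $W_{j-1}\to W_j$, $W_j\leftrightarrow Y$, $A_j\to Y$, and $A_j\to A_{j'}$ for $j<j'$. The single source adds $A_j\leftrightarrow W_j$ and $W_j\to A_{j+1}$, and has $\Delta=\mathbf A$.

The only value block, and the only decision block, is $\{Y\}$. The probes are the actions. For $1\le j\le H$ we have $T_j=\{Y\}\cup\{A_h,W_h:h\le H-j\}$, so the block is certified.

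**Models.** Let $q=2/C$. For $j<H$, put a latent $u_j\sim\mathrm{Ber}(q)$ on $A_j\leftrightarrow W_j$ and a latent $c_j\sim\mathrm{Ber}(1/2)$ on $W_j\leftrightarrow Y$. Set $W_0=1$, $u_H=0$ and $W_j=W_{j-1}u_jc_j$.

Each action is a bit, and $A_H$ has an additional sign $b$ that is uniform in the source. The logger chooses $A_j=0$ with probability $q$ if $W_{j-1}=1$ and $u_j=0$, and with probability $1$ otherwise. The first case occurs for at most one $j$ in each episode. So the two policies that set all bits to $0$ have concentrability at most $2/q=C$.

Put $\lambda=(1-q)/(3-2q)$ and $F=\prod_{j<H}(c_j-\lambda)$. For $0<\alpha\le1/7$, the reward in $M_\tau$ is Bernoulli with mean
$$\tfrac12+\tau b\,\alpha\,\mathbf 1\{\text{all action bits are }0\}\,F.$$
We have $\frac12-\lambda=1/(6-4q)\ge1/6$. The optimal policy therefore sets all bits to $0$ and $b=\tau$. The suboptimalities of any policy in the two models sum to
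$$\mathrm{gap}=2\alpha(\tfrac12-\lambda)^{H-1}\ge2\alpha\,6^{1-H}.$$

**Information.** Given the observations other than $Y$, the pairs $(u_j,c_j)$ are independent. Suppose all action bits are $0$, and let $j$ be the first index with $W_j=0$.

The posterior weights of $(u_j,c_j)=(0,0),(0,1),(1,0)$ are proportional to $1-q,\ 1-q,\ 1$, and $(1,1)$ is impossible. So $c_j$ has posterior mean $\lambda$, and $F$ has posterior mean $0$.

The two source laws can thus differ only when all action bits are $0$ and $W_{H-1}=1$. This event has probability $(q/2)^{H-1}q\le q^H$. On it, the conditional Kullback–Leibler divergence is at most $4\alpha^2/(\frac14-\alpha^2)\le18\alpha^2$.

Take $\alpha=\frac17\min\{1,(Nq^H)^{-1/2}\}$. The divergence between the two datasets is then below $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound gives expected suboptimality at least $\mathrm{gap}/4$ in one of the models, which proves part 1.

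### D.2 The Rate under Environment Shift

Add an unconfounded root $X$, with an edge $X\to Y$ in the target and edges $X\to A_j$ in source 1. Let $\Delta^{(1)}=\mathbf A\cup\{X\}$. Add a second source with $G^{(2)}=G^*$ and $\Delta^{(2)}=\mathbf A\cup\{Y\}$.

The blocks are now $\{Y\}$ and $\{X\}$. Source 1 certifies $\{Y\}$ by the same sequence as before, and source 2 certifies $\{X\}$.

Take $q=N^{-1/H}$ and $\alpha=1/7$, and replace $F$ by $XF$ in the reward. The three domains are as follows.

- In the target, $X\sim\mathrm{Ber}(q)$.
- In source 1, $X\sim\mathrm{Ber}(1/2)$. The logger acts as in §D.1 when $X=1$. When $X=0$, it sets all bits to $0$ and draws $b$ uniformly.
- In source 2, $X\sim\mathrm{Ber}(q)$, all action bits are $0$, and $b$ and $Y$ are independent fair coins.

For either optimal policy, the likelihood ratio against source 1 is at most $2q\cdot2/q=4$ when $X=1$, and at most $2\cdot2=4$ when $X=0$. Against source 2 it is at most $3$.

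Source 2 carries no information about $\tau$. The divergence in source 1 is at most $18\alpha^2Nq^H<1/2$. The gap is now at least $2\alpha q\,6^{1-H}$, and Le Cam's bound proves part 2. ∎
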